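# Fisher information dissipation in bounded time for Langevin dynamics with time inhomogeneous friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast Langevin dynamics can be brought to equilibrium when the only permitted action is to raise the friction, as a function of time and position. On a torus of dimension at least two, we prove that every accuracy in relative Fisher information can be reached at one fixed time, for all initial data at once. This holds for every smooth potential, and for both overdamped and underdamped dynamics. Up to polynomial factors, the shortest such time is the exponential of the energy barrier. For confining potentials on $\mathbb R^d$, $d\ge2$, a time-periodic friction gives any prescribed exponential rate. For the overdamped dynamics these conclusions fail in dimension one, and they fail if the friction depends only on time or only on position.

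## 1. Introduction

Langevin dynamics is the basic continuous-time model for sampling a Gibbs measure. Its friction $r(t,x)$ may vary in time and position without changing the invariant law. Feng, Zuo and Li [1] gave a Hessian matrix condition under which the relative Fisher information of such time inhomogeneous dynamics decays, and they left the best choice of coefficients open. Their framework suggests a prior question: *is there any limit to the speed that a friction $r(t,x)$ can produce?* To rule out a rescaling of time, we require $r\ge1$. In the overdamped case we may thus only slow the diffusion down. This can only lower the instantaneous dissipation and every relaxation eigenvalue.

We show that in dimension $d\ge2$ there is no limit on the rate. On the torus there is only a waiting time, after which any accuracy is available (Theorem 2). We determine this time up to polynomial factors. On $\mathbb R^d$ every exponential rate is attained (Theorem 7). For the overdamped dynamics on the line, by contrast, no friction improves on $r\equiv1$ (Theorem 9).

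In the literature, time-independent coefficients have been tuned to improve the rate [2, 4] or the asymptotic variance [3]. Sharp orders for constant friction and lower bounds on relaxation times appear in [5, 6]. The work closest to ours is that of Wang and Lu [7]. They show that temporarily raising barriers in a reversible system can bring it closer to equilibrium at a given time. For advection-diffusion equations, Hess-Childs and Rowan [8] construct a drift that dissipates all data in unit time as the diffusivity vanishes, and Rowan [9] obtains superexponential decay of particular solutions. Miller [10] constructed a parabolic equation with matrix coefficients and one solution that vanishes in finite time. Finite-time consensus on graphs [11] is a discrete relative.

Compared with these results, we add no stirring drift, use one scalar coefficient, and treat all potentials and initial data. We remove the dependence of the mixing time on the accuracy altogether, and we do so at the optimal Arrhenius order. To our knowledge this is new even for the heat equation.

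Several ideas are borrowed. Averaging over nested grids in summable times is used in [8], and our recursion has the form of a multigrid W-cycle [12]. The local estimates follow the space-time Poincaré method of [13, 5] and the path argument of [14]. The main new step makes the mixing of cell averages exact in a fixed time.

The paper proceeds as follows. Section 2 gives the setting, and Section 3 proves the main theorem. Section 4 treats $\mathbb R^d$. Section 5 treats the cases in which the rate is limited.

## 2. Setting

This section introduces the two dynamics and the functionals that measure their convergence. Constants $C,c>0$ depend only on $d$, while $C_V$ may also depend on $V$.

### 2.1. General setting

Let $\mathcal X$ be $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ or $\mathbb R^d$, and let $V\in C^\infty(\mathcal X)$. On $\mathbb R^d$ we assume that $\nabla^2V$ is bounded, $|\nabla V|\to\infty$ at infinity, and $e^{-V}$ is integrable. Put $\mu=Z^{-1}e^{-V}dx$.

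A *friction* is a smooth function $r(t,x)\ge1$ that is bounded, with its derivatives, on bounded time intervals. A *step friction* is a finite succession of time-independent frictions. We consider the overdamped dynamics

$$dx_t=\big(-r^{-1}\nabla V+\nabla (r^{-1})\big)\,dt+\sqrt{2/r}\,dB_t, \tag{O}$$

and the underdamped dynamics

$$dx_t=v_t\,dt,\qquad dv_t=-(rv_t+\nabla V)\,dt+\sqrt{2r}\,dB_t. \tag{U}$$

Equation (O) is the reversible equation of [1, Section 4] at unit temperature, with a scalar coefficient. Equation (U) is the $d$-dimensional form of [1, Section 6]. For every $r$, the invariant law is $\pi=\mu$ for (O) and $\pi=\mu\otimes\gamma$ for (U), where $\gamma$ is the standard Gaussian.

If $p_t$ is the law at time $t$, then $h_t=dp_t/d\pi$ solves $\partial_th=\mathcal L_rh$, where, respectively,

$$\mathcal L_rh=e^{V}\nabla\cdot(e^{-V}r^{-1}\nabla h),\qquad \mathcal L_rh=-v\cdot\nabla_xh+\nabla V\cdot\nabla_vh+r(\Delta_vh-v\cdot\nabla_vh).$$

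The propagator $P_t:h_0\mapsto h_t$ preserves positivity, constants and $\pi$-integrals, so it contracts every $L^q(\pi)$. For time-independent $r$, it is self-adjoint in case (O). In case (U) its adjoint is obtained by conjugating with $v\mapsto-v$. We write $S_t$ for the propagator of $r\equiv1$.

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\pi)$. Put $(\omega,\nabla')=(1/r,\nabla_x)$ for (O) and $(\omega,\nabla')=(r,\nabla_v)$ for (U). The energy identity is

$$\frac{d}{dt}\|h_t\|^2=-2\int\omega|\nabla'h_t|^2d\pi. \tag{1}$$

### 2.2. Lyapunov functionals

For $h=dp/d\pi$, define

$$\chi^2(p\|\pi)=\|h-1\|^2,\qquad \mathrm I(p\|\pi)=\int|\nabla\log h|^2dp,$$

with the gradient taken in all variables. This is the functional $\mathrm I_a+\mathrm I_z$ of [1] with $aa^{\mathsf T}+zz^{\mathsf T}$ equal to the identity. Let $\Pi f=\int f\,d\pi$ and

$$\delta(t)=\|P_t-\Pi\|_{L^2(\pi)\to L^2(\pi)}.$$

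Thus $\chi^2(p_t\|\pi)\le\delta(t)^2\chi^2(p_0\|\pi)$ for every $p_0$.

**Lemma 1.**

(i) *If uniformly bounded frictions or step frictions converge almost everywhere to another one, then their propagators converge strongly.*

(ii) *The operator $S_1$ is compact on $L^2(\pi)$. For $r\equiv1$ we have $\mathrm I(p_1\|\pi)\le C_V\,\chi^2(p_0\|\pi)$.*

*Proof.* (i) Let $h,\tilde h$ be solutions with the same initial value and with coefficients $\omega,\tilde\omega$. The energy estimate for their difference is

$$\frac{d}{dt}\|h-\tilde h\|^2\le\int\frac{(\omega-\tilde\omega)^2}{2\tilde\omega}|\nabla'h|^2d\pi.$$

Now use (1) and dominated convergence.

(ii) When $\nabla^2V$ is bounded, the reverse logarithmic Sobolev inequality

$$|\nabla S_1h|^2/S_1h\le C_V\big(S_1(h\log h)-S_1h\log S_1h\big)$$

holds. For (O) this is [15, Theorem 5.5.2]. For (U) it follows from the entropy inequality and the Bismut formula of [16], whose weight is a stochastic integral with bounded integrand. Integrate, and bound the relative entropy by $\chi^2$, to get the stated estimate.

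Linearizing at $h=1$ shows that $S_1$ maps $L^2(\pi)$ boundedly into $H^1(\pi)$. Integration by parts gives $\|f\nabla\log\pi\|\le C_V\|f\|_{H^1(\pi)}$. Together with Rellich's theorem, this makes $H^1(\pi)\subset L^2(\pi)$ compact. ∎

We shall use the following consequence. If $Q$ is the propagator of a step friction, then $QS_1$ is a norm limit of operators $Q'S_1$, where $Q'$ comes from a smooth friction of the same duration that equals $1$ near both endpoints. We call this replacement *smoothing*.

## 3. Fisher information decay in bounded time

We first state the main theorem and derive its upper bound from Proposition 4. That proposition is proved in Sections 3.2 and 3.3, and the lower bound in Section 3.4.

### 3.1. Fisher information decay

On $\mathbb T^d$, fix a global minimizer $x_*$ of $V$ and set

$$G=3+\lceil\|\nabla V\|_\infty\rceil,\qquad \Delta=\sup_y\ \inf_{\Gamma}\Big(\max_\Gamma V-V(y)\Big),$$

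where $\Gamma$ ranges over paths from $y$ to $x_*$. The number $\Delta$ is the energy barrier of [14].

**Theorem 2 (Decay in bounded time).** *Let $\mathcal X=\mathbb T^d$ with $d\ge2$, and consider either (O) or (U).*

(i) *There is a time $T\le G^Ce^{\Delta}$ with the following property. For every $\varepsilon>0$ there is a friction such that $\delta(T)\le\varepsilon$ and*

$$\mathrm I(p_T\|\pi)\le\varepsilon\,\chi^2(p_0\|\pi)\quad\text{for all }p_0.$$

*For (O), we can also require $\mathrm I(p_T\|\pi)\le\varepsilon$ for every initial law, including point masses.*

(ii) *If some friction achieves $\delta(t)\le1/2$, then $t\ge G^{-C}e^{\Delta}$.*

**Corollary 3.** *For every positive decreasing function $\varphi$, there is a friction with $\delta(t)\le\varphi(t)$ for all $t\ge T$. If $T_\beta$ is the infimum of the times with property (i) for the potential $V/\beta$, then $\beta\log T_\beta\to\Delta$ as $\beta\to0$.*

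*Proof.* On $[(j-1)T,jT]$, use the friction for $\varepsilon=\varphi((j+1)T)$. The frictions constructed below equal $1$ near their endpoints, so they join smoothly. For $V/\beta$, the barrier is $\Delta/\beta$ and $G=O(1/\beta)$. ∎

Let $\mathcal D_0=\{\mathbb T^d\}$. For $k\ge1$, let $\mathcal D_k$ be the grid of open cubes of side $3^{1-k}/G$. Let $E_k$ be the conditional expectation under $\pi$ given the cell of $\mathcal D_k$ that contains $x$. In particular $E_0=\Pi$. Write $\|M\|_{\infty\to2}=\sup_{|f|\le1}\|Mf\|$.

**Proposition 4.**

(a) *For each $N\ge1$, there is a step friction of duration at most $CN3^{-N}$ whose propagator $M_N$ satisfies $\|M_N-E_N\|_{\infty\to2}\le4^{-N}$.*

(b) *Put $t_0=G^Ce^\Delta$ and $t_k=Ck3^{-k}$ for $k\ge1$. For each $k\ge0$ and each $\varepsilon>0$, there is a step friction of duration at most $t_k$ whose propagator $Q_k$ satisfies*

$$\|E_{k+1}Q_kE_{k+1}-E_k\|\le\varepsilon.$$

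The point of (b) is that $t_k$ does not depend on $\varepsilon$.

*Proof of Theorem 2(i).* Fix $N$, take $\varepsilon=4^{-N}$ in (b), and define

$$M_k=M_{k+1}Q_kM_{k+1},\qquad k=N-1,\dots,0.$$

All the factors contract $L^2$ and $L^\infty$. Hence $e_k=\|M_k-E_k\|_{\infty\to2}$ satisfies $e_k\le2e_{k+1}+4^{-N}$, and so $e_0\le2^{1-N}$. The duration of $M_0$ is at most

$$\sum_{k<N}2^kt_k+CN(2/3)^N\le t_0+C=:T_0.$$

We extend the duration to exactly $T_0$ by appending friction $1$.

As $N\to\infty$, the contractions $M_0$ converge strongly to $\Pi$. Since $S_1$ is compact, $\|M_0S_1-\Pi\|\to0$. After smoothing, we obtain a propagator $M$ of duration $T_0$ for which $\|MS_1-\Pi\|$ is as small as we wish.

Take $T=T_0+3$ and $P_T=S_1(MS_1)S_1$. Then $\delta(T)\le\|MS_1-\Pi\|$, and Lemma 1(ii) gives

$$\mathrm I(p_T\|\pi)\le C_V\|MS_1-\Pi\|^2\,\chi^2(p_1\|\pi).$$

Finally, $\chi^2(p_1\|\pi)\le\chi^2(p_0\|\pi)$. For (O), the kernel of $S_1$ on the torus is bounded, so $\chi^2(p_1\|\pi)\le C_V$ for every initial law. ∎

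### 3.2. Dissipation between walls

Thin layers of high friction act as walls. We show that the dynamics averages over each region that they enclose.

Let $\mathcal O$ be the torus or an open cube in $\mathcal X$. Take $0<\ell\le1/3$ with $\ell|\nabla V|\le1$ on $\mathcal O$, and take $0<\rho\le1/2$ and $H\ge0$. Boxes are open and parallel to the axes. Two boxes are *linked* if they contain a common cube of side $\rho\ell$.

**Definition.** A *plan of type $(\ell,\rho,H)$* is a finite family $\mathcal P$ of disjoint open subsets of $\mathcal O$, called *rooms*, that cover $\mathcal O$ up to a null set and satisfy two conditions.

1. Each room is a union of at most $1/\rho$ boxes with sides in $[\rho\ell,2\ell]$. One of these boxes is its *root*.
2. Each of these boxes $B$ is joined to the root by a chain of linked boxes of the room, on all of which $V\le\inf_BV+H$.

Let $E_{\mathcal P}f=\sum_{\Omega\in\mathcal P}\mu(\Omega)^{-1}\langle f,1_\Omega\rangle1_\Omega$, and let $W$ be the union of the boundaries of the rooms. Fix a continuous function $0\le\psi\le1$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Let $\phi_\kappa$ be a standard mollifier of radius $\kappa$. For small $\kappa$, define

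$$r_{\mathcal P}=\ell^{-1}+(\kappa^{-3}-\ell^{-1})\,\phi_\kappa*\psi\big(\operatorname{dist}(\cdot,W)/\kappa\big). \tag{2}$$

This friction equals $\kappa^{-3}$ within distance $\kappa$ of $W$, and equals $1/\ell$ at distance at least $4\kappa$. From now on, the supremum defining $\|\cdot\|_{\infty\to2}$ is over $|f|\le1_{\mathcal O}$.

**Lemma 5.** *Let $\tau=\rho^{-C}e^H\ell$. For fixed $t$, the propagator of $r_{\mathcal P}$ satisfies*

$$\|P_t-E_{\mathcal P}\|_{\infty\to2}\le2e^{-t/\tau}+o(1)\qquad(\kappa\to0),$$

*uniformly over plans of the given type. With the same uniformity, every room satisfies*

$$\sup_{s\le t}\big(\|P_s1_\Omega-1_\Omega\|+\|P_s^*1_\Omega-1_\Omega\|\big)=o(1). \tag{3}$$

*Proof.* The type bounds the total number of boxes from above and the measures of the rooms from below. In particular, the points within $4\kappa$ of the boundary of some box have measure $O(\kappa)$. This makes all the error terms below uniform.

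*Step 1: the walls do not leak.* Let $g=\phi_\kappa*1_\Omega$. We have $r_{\mathcal P}=\kappa^{-3}$ on the support of $\nabla g$. For (O), this gives

$$\mathcal L_rg=\kappa^3(\nabla\cdot\nabla g-\nabla V\cdot\nabla g).$$

For (U), it gives

$$\mathcal L_r(g-\kappa^3v\cdot\nabla g)=\kappa^3(v^{\mathsf T}\nabla^2g\,v-\nabla V\cdot\nabla g).$$

Both right-hand sides have norm $O(\kappa)$, and both test functions are within $O(\sqrt\kappa)$ of $1_\Omega$. This proves (3) for $P_s$. Reversing $v$ proves it for $P_s^*$.

Now let $|f|\le1_{\mathcal O}$ and $h_s=P_s(f-E_{\mathcal P}f)$. By (3), $P_tE_{\mathcal P}f=E_{\mathcal P}f+o(1)$, so it remains to bound $\|h_t\|$. We have $\|h_0\|\le1$ and $|h_s|\le2P_s1_{\mathcal O}\le2$. Again by (3), the mean of $h_s$ on each room is $o(1)$, and so is its norm outside $\mathcal O$.

*Step 2: one box.* Let $B$ be a box of a room $\Omega$, and obtain $B^-$ by moving each face inward by $4\kappa$. Then $r_{\mathcal P}=1/\ell$ on $B^-$. For a time interval $J\subset[0,t]$ of length $\ell$, put

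$$\mathcal E_\Omega=\int_J\int_{\{x\in\Omega\}}\omega|\nabla'h|^2d\pi\,ds.$$

We claim that there is a function $c_B(s)$ with

$$\int_J\int_{\{x\in B^-\}}|h-c_B|^2d\pi\,ds\le C\rho^{-2}\ell\,\mathcal E_\Omega. \tag{4}$$

The oscillation of $V$ on $B$ is at most $2\sqrt d$, so the weight $e^{-V}$ affects only the constant. For (O), (4) is the Poincaré inequality on a box, since $\omega=\ell$ there.

For (U), let

$$u=\int h\,d\gamma,\qquad j=\int vh\,d\gamma,\qquad \Xi=\int(v\otimes v-\mathbb I)h\,d\gamma.$$

The Gaussian Poincaré inequality gives

$$|j|^2+|\Xi|^2+\int|h-u|^2d\gamma\le C\int|\nabla_vh|^2d\gamma. \tag{5}$$

In the sense of distributions on $J\times B^-$,

$$\partial_su=-\nabla\cdot j+\nabla V\cdot j,\qquad \nabla u=-\partial_sj-\nabla\cdot\Xi+\Xi\nabla V-j/\ell.$$

Rescale $J\times B^-$ to $(0,1)^{d+1}$. These equations then express the space-time gradient of $u$ through $j$, $\Xi$ and their first derivatives. All coefficients are at most $C/\rho$, and those of the derivatives are constant. Nečas' inequality [17] on the unit cube states that

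$$\inf_{c\in\mathbb R}\|u-c\|_{L^2}\le C\|\nabla_{s,x}u\|_{H^{-1}}.$$

The right-hand side is therefore at most $C\rho^{-1}(\|j\|_{L^2}+\|\Xi\|_{L^2})$. With (5) and $\omega=1/\ell$, this proves (4). By truncation, we may assume $|c_B|\le2$.

*Step 3: one room.* Let $B_1,B_2$ be consecutive boxes in the chain from $B$ to the root. For small $\kappa$,

$$\mu(B)\le C\rho^{-d}e^H\mu(B_1^-\cap B_2^-).$$

Applying (4) to both boxes, we get

$$\mu(B)\int_J|c_{B_1}-c_{B_2}|^2ds\le C\rho^{-d-2}e^H\ell\,\mathcal E_\Omega.$$

After loops are removed, the chain has at most $1/\rho$ boxes. Sum along the chain, and then over $B$. The part of $\Omega$ not covered by the sets $B^-$ has measure $o(1)$, so

$$\int_J\int_{\{x\in\Omega\}}|h-c_{\rm root}|^2d\pi\,ds\le\alpha\ell\,\mathcal E_\Omega+o(1),\qquad \alpha=C\rho^{-d-5}e^H\ge1.$$

The left-hand side does not increase if $c_{\rm root}$ is replaced by the mean of $h$ on $\Omega$, which is $o(1)$. Sum over the rooms and use (1) with $J=[s,s+\ell]$. Since $\|h_s\|$ is nonincreasing,

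$$\|h_{s+\ell}\|^2\le\frac\alpha2\big(\|h_s\|^2-\|h_{s+\ell}\|^2\big)+o(1).$$

Hence $\|h_{s+\ell}\|^2\le e^{-1/\alpha}\|h_s\|^2+o(1)$. Iteration gives $\|h_t\|\le2e^{-t/(2\alpha\ell)}+o(1)$. ∎

### 3.3. Exact mixing of cell averages

We shall average over one family of sets $A_a$, and then over a second family $A_b'$. The correlation between the two families is a parameter that can have either sign. Mixing can therefore be overdone as well as underdone, and a fixed point argument finds a parameter at which it is exact.

Let $D$ be the torus or an open cube, with $d\ge2$. Divide it into a grid of cubes of side $\ell\le1/3$, called *tiles*, where $\ell|\nabla V|\le1$ on $D$. Group the tiles into $n\ge2$ nonempty classes with unions $D_1,\dots,D_n$. Put $\nu=\mu(\cdot\,|D)$, $m_i=\nu(D_i)$, and

$$F_{ia}=\frac{2+1_{\{i=a\}}}{2n+1},\qquad w_a=\sum_im_iF_{ia}=\frac{2+m_a}{2n+1},\qquad K_{ia}=\frac{F_{ia}}{w_a}.$$

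Writing $\mathbf 1$ for the vector of ones, we have

$$m^{\mathsf T}K=\mathbf 1^{\mathsf T},\qquad K^{-1}=\operatorname{diag}(w)\big((2n+1)\mathbb I-2\,\mathbf 1\mathbf 1^{\mathsf T}\big). \tag{6}$$

In particular, each row of $K^{-1}$ has absolute sum at most $6$.

Let $\Theta$ be the set of $n\times n$ matrices with zero row and column sums and with entries bounded in absolute value by $(2n+1)^{-2}$. For $\theta\in\Theta$, set

$$F^i_{ab}=F_{ia}w_b+w_aF_{ib}-w_aw_b+\theta_{ab}.$$

Then $(2n+1)^2F^i_{ab}\ge3-m_am_b\ge2$. Also $\sum_bF^i_{ab}=F_{ia}$ and $\sum_aF^i_{ab}=F_{ib}$.

Cut each tile $U\subset D_i$ orthogonally to the first axis into open slabs $U_{ab}$, in lexicographic order, with $\nu(U_{ab})=F^i_{ab}\nu(U)$. Their widths are at least $cn^{-2}\ell$ and depend continuously on $\theta$. The sets $A_a=\bigcup_{U,b}U_{ab}$ and $A_b'=\bigcup_{U,a}U_{ab}$ satisfy

$$\nu(A_a)=\nu(A_a')=w_a,\qquad \nu(A_a\cap A_b')=w_aw_b+\theta_{ab}. \tag{7}$$

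We connect these sets by a thin corridor. Let $U^\eta$ be the open cube concentric with $U$ of side $(1-2\eta)\ell$, and let $\Sigma=D\setminus\bigcup_U\overline{U^\eta}$. Let $\mathcal P_a$ consist of the large room $A_a\cup\Sigma$ and the small rooms $U_{a'b}\cap U^\eta$ with $a'\ne a$. Define $\mathcal P_b'$ in the same way from $A_b'$. Finally, put

$$\bar Q(\theta)=E_{\mathcal P'_1}\cdots E_{\mathcal P'_n}E_{\mathcal P_n}\cdots E_{\mathcal P_1}.$$

**Lemma 6.** *Suppose that $\eta\le cn^{-2}$, and that $1/\eta$ is at least $n+2d$ times the number of tiles.*

(i) *These $2n$ families are plans on $D$ of type $(\ell,\eta,H)$, with $H=\operatorname{osc}_DV$. If $D=\mathbb T^d$, we may take $H=\Delta+C$. Their wall sets depend continuously on $\theta$ in Hausdorff distance.*

(ii) *Let $f_U=1_U/\nu(U)$. For tiles $U\subset D_i$ and $U'\subset D_j$,*

$$\Big|\int f_{U'}\,\bar Q(\theta)f_U\,d\nu-1-(K\theta K^{\mathsf T})_{ij}\Big|\le Cn^3\eta.$$

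*Proof.* (i) Each small room is a single box with admissible sides. To each face of a tile, attach the box consisting of the points of $D$ at sup-distance less than $\eta\ell$ from that face. The union of these *face boxes* is $\Sigma$. So the large room is a union of at most $1/\eta$ slabs and face boxes.

Boxes of faces with a common vertex are linked. Every slab is linked to the box of a face of its tile orthogonal to the second axis, and the faces of one tile are joined to each other by chains. Both facts use $d\ge2$. This proves the claim with $H=\operatorname{osc}_DV$.

On the torus, take as root a face box of a closed tile containing $x_*$. Given a box $B$, choose $y\in B$ in the closed tile to which $B$ is attached. Join $y$ to $x_*$ by a path on which $V\le V(y)+\Delta+1$. The face boxes of the closed tiles that meet this path contain a chain joining $B$ to the root. On these boxes $V\le\inf_BV+\Delta+C$.

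Each wall set is a finite union of closed $(d-1)$-dimensional boxes whose corners depend continuously on $\theta$. This proves the last assertion.

(ii) The corridor occupies at most a fraction $C\eta$ of the measure of each tile. Apply $E_{\mathcal P_1},\dots,E_{\mathcal P_n}$ in turn to $f_U$. At step $a$, the current function is already constant on every small room. So this step only replaces it on $A_a\cup\Sigma$ by the constant

$$c_a=\frac{\int_{A_a\setminus\Sigma}f_U\,d\nu+s_a}{\nu(A_a\cup\Sigma)},$$

where $s_a$ is the mass in $\Sigma$ before the step.

The total mass is $1$ and $w_a\ge1/(2n)$, so $0\le c_a\le2n$. Consequently $s_1\le C\eta$, and $s_a=c_{a-1}\nu(\Sigma)\le Cn\eta$ for $a\ge2$. It follows that

$$c_a=\frac{F_{ia}+O(n\eta)}{w_a+O(\eta)}=K_{ia}+O(n^2\eta).$$

The final function equals $c_a$ on $A_a\setminus\Sigma$ and $c_n$ on $\Sigma$.

In the same way, $E_{\mathcal P_n'}\cdots E_{\mathcal P_1'}f_{U'}$ is bounded by $2n$ and equals $K_{jb}+O(n^2\eta)$ on $A_b'\setminus\Sigma$. The integral in (ii) is the $\nu$-inner product of these two functions. By (7), it equals

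$$\sum_{a,b}K_{ia}K_{jb}(w_aw_b+\theta_{ab})+O(n^3\eta)=1+(K\theta K^{\mathsf T})_{ij}+O(n^3\eta).\qquad∎$$

*Proof of Proposition 4.* Part (a) is Lemma 5 for the plan $\mathcal D_N$, which has type $(3^{1-N}/G,1/2,\sqrt d)$.

For (b), apply the construction to every $D\in\mathcal D_k$. The tiles are the cells of $\mathcal D_{k+1}$, and each class is one tile. Thus $\ell=3^{-k}/G$. For $k=0$ we have $n=G^d$ and $H=\Delta+C$. For $k\ge1$ we have $n=3^d$ and may take $H=\sqrt d$. Take $\eta=cn^{-5}$ with $c$ small.

Give each $D$ its own parameter $\theta^D\in\Theta$, and write $\boldsymbol\theta=(\theta^D)_D$. Taking unions over $D$ gives $2n$ plans on the torus. Run their frictions (2), each for a time $s$, in the order prescribed by $\bar Q$. Call the resulting propagator $Q(\boldsymbol\theta)$. By Lemmas 6(i) and 1(i), it is strongly continuous in $\boldsymbol\theta$ for fixed $\kappa$. By Lemma 5 and telescoping,

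$$\|Q-\bar Q\|_{\infty\to2}\le4ne^{-s/\tau}+o(1), \tag{8}$$

uniformly in $\boldsymbol\theta$.

For each $D$, put $f_i=1_{D_i}/m_i$ and

$$q^D_{ij}(\boldsymbol\theta)=\mu(D)^{-1}\big\langle f_j-1_D,\ Q(\boldsymbol\theta)(f_i-1_D)\big\rangle.$$

Since $\sum_im_i(f_i-1_D)=0$, we have exactly

$$m^{\mathsf T}q^D=0,\qquad q^Dm=0. \tag{9}$$

Every tile has $\mu$-measure at least $\mu_0:=\ell^de^{-\sqrt dG}$. Both $\bar Q$ and its adjoint fix $1_D$. Lemma 6(ii) and (8) therefore give

$$\big|q^D_{ij}-(K\theta^DK^{\mathsf T})_{ij}\big|\le Cn^3\eta+4n\mu_0^{-2}e^{-s/\tau}+o(1),$$

where $K$ is the matrix belonging to $D$. Now $\log(n/\mu_0)\le C(G+k)$. So with $s=C(G+k)\tau$, the right-hand side is at most $(2n+1)^{-2}/36$ for all small $\kappa$. The total duration is

$$2ns\le n^Ce^H(G+k)3^{-k}/G\le t_k,$$

and it does not depend on $\kappa$.

By (6), (9) and the preceding bound, the continuous map

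$$\boldsymbol\theta\longmapsto\Big(\theta^D-K^{-1}q^D(\boldsymbol\theta)K^{-\mathsf T}\Big)_{D\in\mathcal D_k}$$

sends the compact convex set $\Theta^{\mathcal D_k}$ into itself. By Brouwer's theorem it has a fixed point. At this point $q^D=0$ for every $D$.

Choose such a point for each small $\kappa$, and let $\kappa\to0$. Up to null sets, each $D$ is a union of rooms in every plan. Hence (3) gives $Q1_D=1_D+o(1)$ and $Q^*1_D=1_D+o(1)$. The identity $q^D=0$ then yields

$$\langle f_j,Qf_i\rangle=\mu(D)+o(1)=\langle f_j,E_kf_i\rangle+o(1).$$

For tiles $U\subset D$ and $U'\subset D'\ne D$, positivity gives

$$0\le\langle1_{U'},Q1_U\rangle\le\langle1_{D'},Q1_D\rangle=o(1).$$

Thus every entry of the finite matrix $E_{k+1}QE_{k+1}-E_k$ tends to zero. ∎

### 3.4. The lower bound

*Proof of Theorem 2(ii).* Let $f(x)$ be Lipschitz, with $0\le f\le1$ and $|\nabla f|\le G$, and put $h_s=P_sf$. Since $\delta(t)\le1/2$, we have $\langle f,f-h_t\rangle\ge\frac12\operatorname{Var}_\mu f$.

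For (O), the Cauchy–Schwarz inequality, (1) and $r\ge1$ give

$$\langle f,f-h_t\rangle\le\big(\tfrac12\operatorname{Var}_\mu f\big)^{1/2}\Big(t\int|\nabla f|^2d\mu\Big)^{1/2}.$$

For (U), the bound $0\le h_s\le1$ gives

$$\langle f,f-h_t\rangle=-\int_0^t\langle h_s,v\cdot\nabla f\rangle\,ds\le t\int|\nabla f|\,d\mu.$$

In both cases,

$$\operatorname{Var}_\mu f\le2Gt\int|\nabla f|\,d\mu. \tag{10}$$

The density of $\mu$ is at least $1/e$ on the ball of radius $1/G$ about $x_*$. If $\Delta\le3$, take $f=\min(1,G\operatorname{dist}(\cdot,x_*))$. Its variance is at least $cG^{-d}$, and (10) gives the claim.

If $\Delta>3$, choose $y$ such that the component $A$ of $\{V<V(y)+\Delta-1\}$ containing $y$ does not contain $x_*$. Take

$$f=1_A\min\big(1,\,V(y)+\Delta-1-V\big).$$

This function equals $1$ on the ball of radius $1/G$ about $y$, and $0$ on the corresponding ball about $x_*$. Therefore

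$$\operatorname{Var}_\mu f\ge cG^{-2d}e^{-V(y)}/Z,\qquad \int|\nabla f|\,d\mu\le Ge^{2-\Delta-V(y)}/Z.$$

Now (10) gives $t\ge cG^{-2d-2}e^\Delta$. Since $G\ge3$, the constant can be absorbed into the power of $G$. ∎

## 4. Example I: confining potentials on the whole space

The assumptions of Section 2 cover every strongly convex potential with bounded Hessian, as well as its smooth compactly supported perturbations. In the spirit of [18], we cancel finitely many slow modes and let dissipation remove the rest.

**Theorem 7.** *Let $\mathcal X=\mathbb R^d$ with $d\ge2$, and consider either (O) or (U). For every $\lambda>0$, there is a bounded friction, periodic in time with some period $T$, such that for all $t\ge0$, all integers $k\ge1$ and all $p_0$,*

$$\delta(t)\le e^{-\lambda(t-T)},\qquad \mathrm I(p_{kT}\|\pi)\le C_Ve^{-2\lambda kT}\chi^2(p_0\|\pi).$$

**Lemma 8.** *Let $\mathcal F\subset L^2(\mu)$ be a finite-dimensional space of mean-zero functions. There is a step friction whose propagator satisfies $\langle g,Qf\rangle=0$ for all $f,g\in\mathcal F$.*

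*Proof.* Integrals over dyadic cubes separate the points of $\mathcal F$. We can therefore choose disjoint dyadic cubes $D_1,\dots,D_{n-1}$ such that $f\mapsto(\int_{D_i}f\,d\mu)_{i<n}$ is injective on $\mathcal F$. Let $D_n$ be the rest of $\mathbb R^d$. Put $\bar f_i=\int_{D_i}f\,d\mu$ and $m_i=\mu(D_i)$, and define $K$ from $m$ as before.

For a matrix $\theta$ with zero row and column sums, consider the bilinear form

$$(\Lambda\theta)(f,g)=\bar f^{\mathsf T}K\theta K^{\mathsf T}\bar g.$$

By (6), the matrices $K\theta K^{\mathsf T}$ give all bilinear forms on $\mathbb R^n/\mathbb Rm$. The map $f\mapsto\bar f$ embeds $\mathcal F$ in this quotient, because $\mathbf 1^{\mathsf T}\bar f=0$ and $\mathbf 1^{\mathsf T}m=1$. Hence $\Lambda$ maps onto the bilinear forms on $\mathcal F$. Fix a linear right inverse $\Lambda^+$.

Apply Section 3.3 to $D=(-L,L)^d$, with $L$ a large integer, dyadic tiles of side $\ell$, and classes $D_i\cap D$. Define $Q(\theta)$ as before, and put $q(\theta)(f,g)=\langle g,Q(\theta)f\rangle$. We claim that $q(\theta)-\Lambda\theta$ can be made arbitrarily small, uniformly on $\Theta$, by choosing $L,\ell,\eta,s,\kappa$ in this order. There are four errors to control.

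- Replace $f$ and $g$ by their tile averages, extended by zero outside $D$. Since $Q$ is a contraction, the error is small for large $L$ and small $\ell$.
- On these bounded functions, replace $Q$ by $\bar Q$. The estimate (8) holds with $\mathcal O=D$, so the error is small for large $s$ and small $\kappa$.
- By Lemma 6(ii), the resulting form is $\mu(D)^{-1}\bar f^{\mathsf T}(\mathbf 1\mathbf 1^{\mathsf T}+K\theta K^{\mathsf T})\bar g$, with $\bar f,\bar g,K$ computed in $D$. The error is at most $Cn^3\eta\|f\|\|g\|/\mu(D)$.
- As $L\to\infty$, this last form tends to $\Lambda\theta$, uniformly on $\Theta$.

It follows that the continuous map $\theta\mapsto\Lambda^+(\Lambda\theta-q(\theta))$ sends $\Theta$ into itself. Applying $\Lambda$ at a fixed point gives $q(\theta)=0$. ∎

*Proof of Theorem 7.* We work on the mean-zero subspace of $L^2(\pi)$. Let $R$ be the Riesz projection of the compact operator $S_1$ for the eigenvalues of modulus at least $e^{-3\lambda}$. It is real and has finite rank. For integers $j\to\infty$, we have $\|S_j(1-R)\|=O(e^{-3\lambda j})$.

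Let $\Pi_v$ be integration against $\gamma$ for (U), and the identity for (O). Apply Lemma 8 to

$$\mathcal F=\Pi_v(\operatorname{ran}R+\operatorname{ran}R^*),$$

and let $t_Q$ be the duration of $Q$. Then $\tilde Q=\Pi_vQ\Pi_v$ satisfies $R\tilde QR=0$. Hence

$$S_j\tilde QS_j=S_j(1-R)\tilde QS_j+S_jR\tilde Q(1-R)S_j$$

has norm $O(e^{-3\lambda j})$. Fix $j\ge1$ so large that this norm is strictly less than $e^{-\lambda(2j+t_Q+2)}$.

For (U), we must still realize $\Pi_v$. Run the constant friction $\sigma^{-2}$ for a time $\sigma\le1/2$, starting from $\pi$. Solving the velocity equation by variation of constants shows that $(x_\sigma,v_\sigma)-(x_0,\xi)\to0$ in $L^1$ as $\sigma\to0$, where $\xi$ is a standard Gaussian independent of $(x_0,v_0)$. Testing on bounded Lipschitz functions and reversing $v$, we see that this propagator converges strongly to $\Pi_v$.

Since $S_j$ is compact, the strict norm bound survives this replacement for small $\sigma$, and it survives smoothing. Append one unit of time with friction $1$. The total duration $T$ is at most $2j+t_Q+2$, and $\delta(T-1)\le e^{-\lambda T}$. Repeat the friction periodically, and apply Lemma 1(ii) on $[kT-1,kT]$. ∎

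## 5. Example II: overdamped dynamics with a speed limit

For (O), dependence on time, dependence on position and the condition $d\ge2$ are all needed. Let $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $-\mathcal L_1$, with orthonormal eigenfunctions $u_0,u_1,\dots$. The friction $r\equiv1$ gives $\delta(t)=e^{-\lambda_1t}$.

**Theorem 9.** *Consider (O) with any friction.*

(i) *If $r$ depends only on $t$, or only on $x$, then $\delta(t)\ge e^{-\lambda_1t}$.*

(ii) *If $\mathcal X=\mathbb R$, then $\delta(t)\ge e^{-\lambda_1t}$.*

(iii) *If $\mathcal X=\mathbb T^1$, then $\delta(t)\ge e^{-(\lambda_1+\lambda_2)t/2}$.*

*Proof.* (i) In the first case, $P_t=S_{t'}$ with $t'=\int_0^tr^{-1}ds\le t$. In the second, $\mathcal L_r$ is self-adjoint, and Jensen's inequality gives

$$\langle u_1,P_tu_1\rangle\ge e^{t\langle u_1,\mathcal L_ru_1\rangle}\ge e^{-\lambda_1t}.$$

For (ii) and (iii), we combine the determinants of Karlin and McGregor [19] with Nash's logarithmic test function [20]. On the line, let $n=2$ and let $\sigma$ be the sign of $x_2-x_1$. On the circle, let $n=3$ and let $\sigma=\pm1$ be the cyclic orientation of $(x_1,x_2,x_3)$. All integrals below are against $\mu^{\otimes n}$.

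The function $\sigma$ is antisymmetric, and it is locally constant off the diagonals. Antisymmetric $H^1$ functions have zero trace on the diagonals. Multiplication by $\sigma$ therefore identifies them with the symmetric $H^1$ functions of zero trace.

Let $\Phi=\det(u_{i-1}(x_j))/\sqrt{n!}$. Then $\|\Phi\|=1$ and $\|\nabla\Phi\|^2=\lambda_1+\dots+\lambda_{n-1}$. Let $\zeta$ be $\min(|\Phi|,k)$, normalized in $L^2$, and put $Y_t=\sigma P_t^{\otimes n}(\sigma\zeta)$. For symmetric $g\in H^1$ with zero trace,

$$\int g\,\partial_tY=-\sum_i\int r(t,x_i)^{-1}\partial_iY\,\partial_ig.$$

Testing with the negative part of $Y$ shows that $Y\ge0$. Now test with $g=\zeta^2/(Y+\varepsilon)$, and write $y=\log(Y+\varepsilon)$. Since $r\ge1$,

$$\frac d{dt}\int\zeta^2y=\sum_i\int r(t,x_i)^{-1}\big(\zeta^2(\partial_iy)^2-2\zeta\,\partial_i\zeta\,\partial_iy\big)\ge-\|\nabla\zeta\|^2.$$

Integrate in time and apply Jensen's inequality with the probability density $\zeta^2$. This gives

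$$e^{-t\|\nabla\zeta\|^2}\le\int\zeta^2\,\frac{Y_t+\varepsilon}{\zeta+\varepsilon}\le\|Y_t\|+\varepsilon.$$

Decompose $L^2(\mu)$ into the constants and the mean-zero functions, both of which $P_t$ preserves. Each component of an antisymmetric tensor has at most one constant factor, so $\|Y_t\|\le\delta(t)^{n-1}$. Let $\varepsilon\to0$, and then $k\to\infty$. ∎

## 6. Discussion

On the torus in dimension at least two, a friction that depends on time and position cannot shorten the Arrhenius time, but it can make the error at that time scale arbitrarily small. In the overdamped case every frozen generator relaxes no faster than the original one. The gain comes from alternating generators that do not commute.

These results concern the continuous-time dynamics. Our frictions depend on $V$ through a fixed point argument, and they grow without bound as the error tends to zero. We make no claim about the cost of simulating them.

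Three questions remain open here. The first is whether Theorem 2 holds with an upper bound on $r$ that is independent of $\varepsilon$. The second is which potentials on $\mathbb R^d$ allow a time independent of the accuracy. The third is whether the one-dimensional underdamped equation, which is the case computed in [1], has a speed limit. Neither the corridor of Section 3.3 nor the ordering argument of Section 5 applies to it.
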